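# Inverse ordered median spanning tree problems under the weighted Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract** The min–max and the minimum spanning tree problem are special cases of one problem: minimize a nonnegative combination of the sorted edge costs of a tree. Both have polynomial inverse problems under the weighted Hamming distance. We ask which other combinations do. The answer depends only on the set $K$ of ranks with positive coefficient. The sum-type and the two mixed type problems are solvable in $m^{O(\delta+1)}$ time, where $m$ is the number of edges and $\delta$ is the least number such that $K$ contains all or none of the ranks left after discarding $\delta$ ranks at each end. Every $K$ with large $\delta$ encodes the clique problem. The bottleneck-type problem is governed by a second number $\omega$, which is large exactly when $K$ has a long gap far from both ends. It is solvable in $m^{O((\omega+1)\log m)}$ time, and every $K$ with large $\omega$ encodes the clique problem. Under the exponential time hypothesis the factor $\log m$ is necessary, already for $\omega=1$.

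**Keywords** Min–max spanning tree · Ordered median · Inverse problems · Hamming distance · Computational complexity

## 1 Introduction

Let $G=(V,E)$ be a connected graph with $n$ nodes and $m\ge2$ edges, parallel edges being allowed, and put $r=n-1$. For a cost vector $d$ and a spanning tree $T$, write $d_{(1)}(T)\le\dots\le d_{(r)}(T)$ for the edge costs of $T$. Given $\lambda_1,\dots,\lambda_r\ge0$, the *ordered median* value of $T$ is $\sum_k\lambda_kd_{(k)}(T)$. Let $K=\{k\mid\lambda_k>0\}$. The min–max objective has $K=\{r\}$, and the total cost has $K=\{1,\dots,r\}$.

In the inverse problem we are given a spanning tree $T^0$ and, for each edge $e$, a cost $c_e$, bounds $a_e\le c_e\le b_e$ and a weight $w_e\ge0$. We seek a vector $d$ such that

(a) $T^0$ has minimum ordered median value with respect to $d$;

(b) $a_e\le d_e\le b_e$ for every $e\in E$.

An edge is *modified* if $d_e\ne c_e$. The *bottleneck-type* problem minimizes the largest weight of a modified edge, and the *sum-type* problem minimizes the total weight of the modified edges. Each of the two *mixed type* problems minimizes one of these quantities under an upper bound on the other.

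For $K=\{r\}$, Liu and Yao [1] solved the sum-type problem by minimum cuts, and Liu and Wang [2] solved the other three. Dong et al. [3] recently studied a partial inverse version. For $K=\{1,\dots,r\}$, He et al. [4] and Zhang et al. [5] gave polynomial algorithms based on bipartite node covers. Nhan et al. [6] considered the $k$-th largest cost over general set systems, proving NP-hardness and solving a special case. To our knowledge, the complexity of the spanning tree problems between these two classical objectives has not been determined.

Write $(\alpha,\beta]$ for $\{\alpha+1,\dots,\beta\}$. A *gap* of $K$ is a maximal nonempty interval $(\alpha,\beta]\subseteq(0,r]$ disjoint from $K$. Define

$$\delta(K)=\min\{i\ge0\mid (i,r-i]\text{ is contained in }K\text{ or disjoint from }K\},$$

$$\omega(K)=\max_{\text{gaps}}\min\{\alpha,\beta-\alpha,r-\beta\},\qquad \omega'(K)=\max_{\text{gaps with }\beta<r}\min\{\alpha,\beta-\alpha\},$$

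where an empty maximum is $0$. Thus $\omega\le\omega'$.

We solve the sum-type and mixed type problems in $m^{O(\delta+1)}$ time. We solve the bottleneck-type problem in $m^{O(\omega'+1)}$ time and also in $m^{O((\omega+1)\log m)}$ time. Our two main hardness reductions work for *every* set $K$ whose $\delta$, respectively $\omega$, is large enough. Some consequences are listed below. Lower bounds on exponents assume the exponential time hypothesis (ETH).

| $K$ | Bottleneck-type | Sum-type and mixed type |
|---|---|---|
| the $k$ largest ranks, or the $k$-th largest alone ($k\le r/2$) | polynomial | $m^{O(k)}$, and not $f(k)m^{o(k)}$ |
| the median rank | polynomial | NP-hard |
| the multiples of a fixed integer greater than 1 | polynomial | NP-hard |
| $\{2,4,\dots,2\lfloor r/4\rfloor\}\cup\{r\}$ | $m^{\Theta(\log m)}$ | NP-hard |
| $\{\lfloor r/3\rfloor,\lfloor 2r/3\rfloor\}$ | NP-hard | NP-hard |

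Several tools are borrowed. The recursion in Lemma 3.1 adapts Baptiste's method for scheduling unit jobs [7]. Lemma 3.2 uses tree packing in the manner of Karger [8] and Thorup [9]. It handles arbitrarily many nested budgets on a cut, whereas the algorithms of [10,11] are exponential in the number of budgets. The degree count in Lemma 4.2 comes from the reduction of the clique problem to minimum $k$-cut [12].

Section 2 gives an optimality criterion and a padding construction. Section 3 treats the bottleneck-type problem, and Sect. 4 treats the other three. Section 5 concludes.

Running times count arithmetic operations and comparisons. We write $\mathrm{rk}(A)$ for the size of a largest forest in an edge set $A$. An edge is *fixed* if $a_e=b_e$.

## 2 Preliminary results

Call an edge *cheap at level $j$* if $d_e\le j$. Let $s_j$ be the number of cheap edges of $T^0$, and let $\rho_j$ be the rank of the set of all cheap edges. Both are nondecreasing in $j$, and $s_j\le\rho_j$. Level $j$ is *good* if $K\cap(s_j,\rho_j]=\emptyset$.

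**Lemma 2.1** *Condition (a) holds if and only if every real level $j$ is good.*

*Proof* Let $T^*$ be a minimum spanning tree. By Kruskal's algorithm, $d_{(k)}(T^*)\le j$ if and only if $\rho_j\ge k$. Hence $T^*$ minimizes every $d_{(k)}$ simultaneously, and (a) says that
$$d_{(k)}(T^0)=d_{(k)}(T^*)\quad\text{for all }k\in K.\tag{1}$$
Equality fails for $k$ exactly when $s_j<k\le\rho_j$ for some $j$. □

Applying a nondecreasing function to all costs preserves (1). So we may round each $d_e$ down to the nearest of the numbers $a_f,c_f,b_f$ $(f\in E)$. This preserves (b) and modifies no further edge. After renumbering, all data and all costs lie in $\{1,\dots,J\}$ with $J\le3m$. Level $J$ is always good.

**Lemma 2.2** *Take a base graph with a spanning tree of $r_0\le r$ edges, whose costs and bounds lie in $\{1,\dots,\ell+1\}$. Let $(\sigma_j)$ and $(\tau_j)$, $1\le j\le\ell$, be nondecreasing integer sequences with $0\le\sigma_j\le\tau_j\le r-r_0$. By adding fixed edges we can obtain an instance on $r+1$ nodes in which an integer cost vector satisfies (a) if and only if*
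$$K\cap(\sigma_j+s_j,\ \tau_j+\rho_j]=\emptyset\qquad(1\le j\le\ell),\tag{2}$$
*where $s_j,\rho_j$ are computed in the base graph.*

*Proof* Add $r-r_0$ nodes. Join the $i$-th to one base node by a tree edge of cost $\min\{j\mid\sigma_j\ge i\}$ and a parallel non-tree edge of cost $\min\{j\mid\tau_j\ge i\}$, with $\min\emptyset=\ell+1$. At level $j$ these edges contribute $\sigma_j$ cheap tree edges and rank $\tau_j$. Apply Lemma 2.1. □

We use the following facts [13, Chaps. 13, 14]. Deciding whether an $N$-node graph has a $q$-clique is NP-hard, and under ETH it cannot be done in $f(q)N^{o(q)}$ time. Both statements remain true for regular graphs. ETH also excludes $2^{o(\nu)}$-time algorithms for 3-SAT with $\nu$ variables.

In statements about a sequence of sets $K_r\subseteq(0,r]$, we assume that $K_r$ is computable in time polynomial in $r$, and that instances on $r+1$ nodes use $K_r$.

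## 3 The bottleneck-type problem

The optimal value is $0$ or one of the weights. For each candidate value, fix all heavier edges at their costs $c_e$. It remains to decide whether (a) and (b) can be satisfied.

Raising a non-tree edge cannot spoil a good level, so put every such edge at its upper bound. Let
$$F_j=\{e\notin T^0\mid b_e\le j\},\quad L_j=\{e\in T^0\mid b_e\le j\},\quad U_j=\{e\in T^0\mid a_e\le j\}.$$
Order $T^0$ as $e_1,\dots,e_r$ by nondecreasing lower bound, so that each $U_j$ is an initial segment.

A choice of tree costs is the same as a *chain* $S_1\subseteq\dots\subseteq S_J$ with $L_j\subseteq S_j\subseteq U_j$, where $S_j$ is the set of cheap tree edges. For $S\subseteq T^0$ put
$$g_j(S)=\mathrm{rk}(S\cup F_j)-|S|.$$
This does not increase when $S$ grows. A chain is *good* if $K$ misses $(|S_j|,|S_j|+g_j(S_j)]$ for all $j$.

The *core* $\kappa_j(S)$ consists of $L_j$ and the edges of $S$ that lie on a cycle of $S\cup F_j$. If $L_j\subseteq S$, the core arises from $S$ by deleting bridges of $S\cup F_j$, so $g_j(\kappa_j(S))=g_j(S)$. The cores of a chain are nested.

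We first solve a restricted version, in which candidates for the cores are supplied.

**Lemma 3.1** *For each $j$, let $\mathcal C_j$ be a list of sets $C$ with $L_j\subseteq C\subseteq T^0$. In time polynomial in $m$ and the total length of the lists, we can either find a good chain or conclude that no good chain has $\kappa_j(S_j)\in\mathcal C_j$ for all $j$.*

*Proof* Put $\mathcal C_0=\{\emptyset\}$. Build an acyclic digraph on the triples $(j,C,s)$ with $0\le j\le J$, $C\in\mathcal C_j$ and $0\le s\le r$. It has two kinds of arcs:

- a *slot* $(j,C,s)\to(j,C,s+1)$ for $j<J$, which *accepts* the edges of $U_{j+1}\setminus C$;
- a *check* $(j,C,s)\to(j+1,C',s)$ whenever $C\subseteq C'$ and $K\cap(s,s+g_{j+1}(C')]=\emptyset$.

To *fill* a path with an edge set means to assign its edges bijectively to the slots of the path, each to a slot that accepts it.

A good chain with listed cores gives a path from $(0,\emptyset,0)$ to $(J,T^0,r)$ filled with $T^0$. Conversely, given such a filled path, let $S_j$ be the set of edges placed before the $j$-th check, and let $C_j$ be the set at the head of that check. Then $S_j\subseteq U_j$. No later slot accepts an edge of $C_j$, so $C_j\subseteq S_j$. Hence $g_j(S_j)\le g_j(C_j)$, and the chain is good.

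Write $C_u$ for the set at node $u$. Let $\Phi(u,v,i)$ state that some $u$–$v$ path can be filled with $(C_v\setminus C_u)\cap\{e_i,\dots,e_r\}$. For $i=r+1$ this is reachability without slots. If $e_i\notin C_v\setminus C_u$, then $\Phi(u,v,i)=\Phi(u,v,i+1)$. Otherwise we claim that
$$\Phi(u,v,i)=\bigvee_{x\to y\text{ a slot accepting }e_i}\bigl(\Phi(u,x,i+1)\wedge\Phi(y,v,i+1)\bigr).\tag{3}$$

The right side implies the left by concatenation, since $C_u\subseteq C_x=C_y\subseteq C_v$.

For the converse, fill a suitable path so that $e_i$ occupies the earliest possible slot $x\to y$. Suppose that an edge $f\notin C_x$ occupies an earlier slot. Then $x\to y$ accepts $f$. The earlier slot accepts $e_i$, because $a_{e_i}\le a_f$ and $e_i\notin C_x$. Exchanging the two edges contradicts the choice of the filling. So all earlier edges lie in $C_x$, while no later edge does. This proves (3).

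The recursion has polynomially many states and also recovers the filled path. □

Long gaps near the top rank require cuts. In a graph with linearly ordered edges, a *$t$-split* is the set of edges crossing a partition of the nodes into $t+1$ nonempty parts. A split $Z'$ *dominates* $Z$ if every initial segment of the order contains at most as many edges of $Z'$ as of $Z$.

**Lemma 3.2** *For $t\ge1$ and a graph with at most $m+1$ nodes and $m$ edges, we can list $t$-splits in $m^{O(t\log m)}$ time so that every $t$-split is dominated by a listed one.*

*Proof* If the empty set is a $t$-split, it suffices. Otherwise consider a $t$-split $Z=\{z_1<\dots<z_p\}$ and put $I=\lfloor\log_2p\rfloor$. Guess $z_1,z_2,z_4,\dots,z_{2^I}$.

Give an edge $e<z_1$ capacity $2$. Give any other edge $e$ capacity $2^{-i}$, where $i$ is largest with $z_{2^i}\le e$. Then $Z$ has capacity at most $I+1$.

Any $t$-split of capacity at most $1$ dominates $Z$. Indeed, it has no edge before $z_1$. Up to an edge of capacity $2^{-i}$ it has at most $2^i$ edges, while $Z$ has at least $2^i$.

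Repeatedly delete, within some component, a cut of capacity at most $1/t$. Stop if there are at least $t+1$ components. In that case at most $t$ cuts were deleted, and they contain a $t$-split of capacity at most $1$, which we list.

Otherwise we end with at most $t$ components, in each of which all cuts exceed $1/t$. Replace each edge of capacity $y$ by $2t\,2^Iy$ parallel copies. By the Nash-Williams–Tutte theorem, a $2h$-edge-connected graph has $h$ edge-disjoint spanning trees, and they can be found in polynomial time [14]. We thus obtain $2^I$ edge-disjoint spanning forests, each with at most $t$ trees.

One of these forests contains at most $2t(I+1)$ edges of $Z$. Deleting those edges leaves at most $t+2t(I+1)$ trees, each inside one part of the partition defining $Z$. So enumerating the forest, the deleted edges and the assignment of trees to parts lists $Z$ itself. □

**Lemma 3.3** *We can construct lists $\mathcal C_j$ such that, if a good chain exists, some good chain has all its cores listed. This can be done in $m^{O((\omega+1)\log m)}$ time, and also in $m^{O(\omega'+1)}$ time.*

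*Proof* Let $\gamma$ be $\omega$ or $\omega'$. We start with two families, each of size $m^{O(\gamma+1)}$.

(A) *The cores of all sets $S\supseteq L_j$ with $g_j(S)\le\gamma$.* For such an $S$, choose $B\subseteq F_j$ so that $S\cup B$ is a maximal forest in $S\cup F_j$. Extend it to a spanning tree $(T^0\setminus D)\cup B$. Then $|D|=|B|\le\gamma$. The edges of $S$ on cycles of $S\cup F_j$ are exactly the edges of $T^0$ on the fundamental cycles of $F_j\setminus B$ in this tree. So enumerating the pairs $(B,D)$ lists all these cores.

(B) *The cores $\kappa_j(U_j)$, and $\kappa_j(L_j\cup A)$ for all $A\subseteq T^0$ with $|A|\le\gamma$.*

Now take a good chain. Say that level $j$ *lies in* the gap $(\alpha,\beta]$ if $\alpha\le s_j\le\rho_j\le\beta$. The levels lying in a given gap, if any, form an interval $[j_1,j_2]$. By goodness, earlier levels have $\rho_j<\alpha$ and later levels have $s_j>\beta$.

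Call a gap *long* if $\beta-\alpha>\gamma$. A level lying in no long gap has $g_j(S_j)\le\gamma$, so (A) covers it. At most one long gap has $\alpha\le\gamma$, since such a gap contains $\gamma+1$. Any other long gap has $r-\beta\le\gamma$ and so contains $r-\gamma$. Thus there are at most two long gaps, and we treat them in this order.

*Case 1: $\alpha\le\gamma$.* With $S_0=\emptyset$, choose $A$ of size $\alpha$ such that $S_{j_1-1}\subseteq A\subseteq S_{j_1}$. Replace $S_j$ by $L_j\cup A$ for $j_1\le j\le j_2$. We still have a chain, these levels still lie in the gap, and (B) covers them.

*Case 2: $\alpha>\gamma$ and $\beta=r$.* Replace $S_j$ by $U_j$ for all $j\ge j_1$. These levels remain good, and (B) covers them.

If $\gamma=\omega'$, no other case occurs, which proves the second time bound.

*Case 3: $\alpha>\gamma$ and $1\le t:=r-\beta\le\gamma$.* Here $j_2<J$. Put
$$R=S_{j_2+1},\qquad C=\kappa_{j_1-1}(S_{j_1-1})\cup L_{j_2},$$
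omitting the core if $j_1=1$. We have $|T^0\setminus R|<t$, and the core in $C$ is covered by (A) or (B). So there are $m^{O(\gamma+1)}$ candidates for $(j_2,R,C)$.

Form $G'$ from $(V,(R\cap U_{j_2})\cup F_{j_2})$ by contracting $C\cup F_{j_2}$. Its edges inherit the order of $T^0$. Since $C\subseteq S_{j_2}$ and $\rho_{j_2}\le\beta$, the graph $G'$ has a $t$-split $Z$ disjoint from $S_{j_2}$. Let $Z'$ be a split dominating $Z$ in the list of Lemma 3.2. Domination gives an injection $\varphi:Z'\setminus Z\to Z\setminus Z'$ that maps each edge to an earlier one. Change the chain as follows:

- for $j_1\le j\le j_2$, replace $S_j$ by $(R\cap U_j)\setminus Z'$;
- for $j<j_1$, replace each $e\in S_j\cap Z'$ by $\varphi(e)$.

The new sets are nested. They contain $L_j$ because $Z'$ avoids $C$, and they lie in $U_j$ because $U_j$ is an initial segment.

For $j_1\le j\le j_2$, the new size is at least $|(R\cap U_j)\setminus Z|\ge|S_j|\ge\alpha$. The new rank is at most $n-(t+1)=\beta$. So these levels are good.

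For $j<j_1$, the size is unchanged and the old core is retained, so $g_j$ does not increase. These levels remain good. Neither $g_j(S_j)$ nor $|S_j\setminus L_j|$ has grown, so (A) and (B) still cover them.

It therefore suffices to add the cores $\kappa_j((R\cap U_j)\setminus Z')$ for all candidates $(j_2,R,C)$ and all listed splits $Z'$. □

**Algorithm 1**

*Step 1* Run through the values $x\in\{0\}\cup\{w_e\mid e\in E\}$ in increasing order, performing Steps 2 and 3 for each. If all fail, report infeasibility.

*Step 2* Fix the edges with $w_e>x$ at $c_e$, and build the lists of Lemma 3.3.

*Step 3* Apply Lemma 3.1. If it finds a good chain, output the corresponding costs and stop.

Lemmas 3.1 and 3.3 give the following result.

**Theorem 3.4** *Algorithm 1 solves the bottleneck-type problem in $m^{O((\omega(K)+1)\log m)}$ time or, with the second construction of the lists, in $m^{O(\omega'(K)+1)}$ time.*

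Our two lower bounds share a base graph. Let $\Gamma$ have $N$ nodes and $P$ edges. Replace each edge $uv$ by a path $uxv$, in which $ux$ is a tree edge, called a *selector*, and $xv$ is a non-tree edge, called a *link*. Complete the tree by a star on $V(\Gamma)$ of fixed cost $\ell+1$. Then $r_0=P+N-1$. Identify selectors with edges of $\Gamma$. If at a level $j\le\ell$ all links are cheap and $S$ is the set of cheap selectors, then
$$s_j=|S|,\qquad\rho_j=P+\mathrm{rk}_\Gamma(S).\tag{4}$$

**Theorem 3.5** *Given a simple graph $\Gamma$, an integer $q\ge2$, and any $K\subseteq(0,r]$ with $\omega(K)\ge P+N$, we can construct in polynomial time an instance with rank set $K$ that is feasible if and only if $\Gamma$ has a $q$-clique.*

*Proof* We may assume $q\le N$ and $\binom q2\le P$. Choose a gap with $\alpha,\ \beta-\alpha,\ r-\beta\ge P+N$. Take $\ell=1$, fix the links at $1$, and give the selectors the bounds $[1,2]$. Apply Lemma 2.2 with
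$$\sigma_1=\alpha-\tbinom q2,\qquad\tau_1=\beta-P-q+1.$$
By (4), the interval in (2) always contains the element $\beta-q+1$ of the gap. So it misses $K$ exactly when it is contained in the gap, that is, when $|S|\ge\binom q2$ and $\mathrm{rk}_\Gamma(S)\le q-1$. In a simple graph this holds exactly when $S$ is the edge set of a $q$-clique. □

**Theorem 3.6** *Let $K_r=\{2,4,\dots,2\lfloor r/4\rfloor\}\cup\{r\}$, so that $\omega(K_r)\le1$. Under ETH, feasibility for these sets cannot be decided in $m^{o(\log m)}$ time.*

*Proof* Take a 3-CNF formula with $\nu$ variables and $h=O(\nu^3)$ clauses. Divide the variables into $k=\lceil\sqrt\nu\,\rceil$ groups of size at most $k$.

Let $\Gamma$ consist of $k$ internally disjoint paths between two nodes. The steps of path $i$ are bundles of parallel edges, one bundle for each assignment to group $i$. For each clause $y\in\{1,\dots,h\}$, a bundle has one edge of class $2y$ if its assignment satisfies that clause, and one edge of class $2y-1$ otherwise. A bundle on path $i$ also has $2^ikh$ edges of class $2h+i$.

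Let $E^x$ be the set of edges of class at most $x$. Give $E^{2y-1}$, $E^{2y}$ and $E^{2h+i}$ the budgets
$$ky-1,\qquad ky,\qquad(2^{i+1}-1)kh,$$
respectively. A cut respecting all budgets contains at most one bundle from each path. The numbers of bundles that a cut takes from the paths all have the same parity, so it contains exactly one from each. Conversely, one bundle from each path forms a cut, and this cut respects the budgets exactly when the chosen assignments satisfy every clause.

Let $n_0=0$, and let $n_x$ be the maximum of $n_{x-1}$ and $|E^x|$ minus its budget. We have shown that the formula is satisfiable if and only if $\Gamma$ has a cut $Z$ with
$$|E^x\setminus Z|\ge n_x\quad\text{for all }x.\tag{5}$$

Put $p=n_{2h+k}\le P$, $\ell=p+1$ and $r=4(P+N)$. Fix the links at $p+1$. Give a selector of class $x$ the bounds $[n_{x-1}+1,p+2]$. Apply Lemma 2.2 with
$$(\sigma_j,\tau_j)=(j,j+1)\quad(j\le p),\qquad(\sigma_{p+1},\tau_{p+1})=(r/2,\ r-r_0).$$

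Suppose that (2) holds. For $j\le p$ the interval is $\{j+1+s_j\}$. These numbers increase strictly, are at least $2$, and avoid $K_r$. Hence $j+1+s_j\ge2j+1$, that is, $s_j\ge j$. At level $p+1$ the interval starts below $r$, so it must also end below $r$. By (4), the cheap selectors then avoid a cut $Z$. The selectors that are cheap at level $n_x$ lie in $E^x\setminus Z$, which gives (5).

Conversely, given (5), sort the selectors outside $Z$ by class. Give the $j$-th of them cost $j$ for $j\le p$, and give all other selectors cost $p+2$. By (5), the bounds hold. The intervals in (2) are $\{2j+1\}$ for $j\le p$ and a subset of $(r/2,r-1]$ for $j=p+1$. So the instance is feasible.

Since $m=2^{O(\sqrt\nu)}$, a running time $m^{o(\log m)}$ would be $2^{o(\nu)}$. □

**Corollary 3.7** *For a sequence $(K_r)$, the bottleneck-type problem is*

1. *quasi-polynomial if $\omega(K_r)=(\log r)^{O(1)}$;*
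2. *not quasi-polynomial under ETH if $\log\omega(K_r)/\log\log r\to\infty$;*
3. *strongly NP-hard if $\omega(K_r)\ge r^\varepsilon$ for some $\varepsilon>0$ and all large $r$.*

*Proof* Part 1 follows from Theorem 3.4, and part 3 from Theorem 3.5. For part 2, fix $\eta>0$ and take $r=2^{\lceil(P+N)^\eta\rceil}$. Theorem 3.5 applies to all large $\Gamma$. A quasi-polynomial algorithm would therefore solve the clique problem in $2^{(P+N)^{O(\eta)}}$ time for every $\eta>0$, contrary to ETH. □

## 4 The sum-type and the two mixed type problems

A bound on the largest modified weight is imposed by fixing the heavier edges. So both mixed type problems reduce to at most $m+1$ sum-type problems. Conversely, each of them contains the decision version of the sum-type problem. It suffices to study the latter.

Put $h=\delta(K)+1\le r$. Then $[h,r-h+1]$ is contained in $K$ or disjoint from it. The algorithm guesses how an optimal vector $d^*$ behaves at the two ends. Starred quantities refer to $d^*$.

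**Algorithm 2**

*Step 1* Enumerate all possibilities for the following data, and tighten the bounds accordingly.

(i) The $h$ cheapest and the $h$ most expensive edges of $T^0$, with their costs. Let $p$ be the least cost among the latter. Require $d_e\le d_e^*$ for all these edges, and $d_e\le p$ for the tree edges outside the $h$ most expensive.

(ii) The first $h$ edges chosen by Kruskal's algorithm, with their costs. Let $p_0$ be the largest of these costs. For each $j<p_0$, require $d_e>j$ whenever $e$ is not spanned by the chosen edges of cost at most $j$.

(iii) For each $j\ge p$, the partition of $V$ into components of the cheap edges. Require $d_e>j$ for the edges crossing it.

*Step 2* Within the tightened bounds, minimize the modified weight subject to the following condition. If $\emptyset\ne[h,r-h+1]\subseteq K$, require
$$s_j=\rho_j\qquad(p_0\le j<p).\tag{6}$$
Otherwise, let $k_0$ be the least element of $K$ above $r-h+1$, and require
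$$\rho_{p-1}<k_0.\tag{7}$$
Condition (7) is omitted if $k_0$ does not exist.

*Step 3* Among the resulting vectors that satisfy (a), output the best. If there is none, report infeasibility.

**Theorem 4.1** *The sum-type and both mixed type problems can be solved in $m^{O(\delta(K)+1)}$ time.*

*Proof* The partitions in (iii) successively coarsen the $h+1$ components left when the $h$ most expensive edges are removed from $T^0$. They are described by $h$ merges and their levels. So Step 1 has $m^{O(h)}$ choices.

Consider the correct choice. The vector $d^*$ obeys the tightened bounds. If $j<p_0$ or $j\ge p$, every vector within these bounds has $s_j\ge s_j^*$ and $\rho_j\le\rho_j^*$, so level $j$ is good. For $p_0\le j<p$ we have $\rho_j^*\ge h$ and $s_j^*\le r-h$.

Suppose that $\emptyset\ne[h,r-h+1]\subseteq K$. For $p_0\le j<p$, a nonempty interval $(s_j^*,\rho_j^*]$ would meet $[h,r-h+1]$. Hence $d^*$ satisfies (6), and (6) clearly makes these levels good.

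In the other case, every $k\in K$ satisfies $k<h$ or $k\ge k_0$. Let $p_0\le j<p$. If $k<h$, goodness of $d^*$ gives $s_j^*\ge k$, and then (i) gives $s_j\ge k$. Condition (7) excludes every $k\ge k_0$ from $(s_j,\rho_j]$. Moreover, $d^*$ satisfies (7), because $s_{p-1}^*\le r-h<k_0$.

In both cases, therefore, $d^*$ is admissible in Step 2, and every admissible vector satisfies (a). It remains to implement Step 2. We discard choices with an empty interval. An edge whose cost $c_e$ violates its tightened bounds must be modified, and is paid for at once.

Condition (6) concerns pairs of a non-tree edge $f$ and an edge $e$ on its tree path. It says that no $j\in[p_0,p)$ has $d_f\le j<d_e$. We may put modified tree edges at their lower bounds and modified non-tree edges at their upper bounds. Each pair then gives a monotone Boolean condition on whether $e$ and $f$ are modified. Such a condition is void, is impossible, forces one or both modifications, or asks for at least one. What remains is a minimum weight node cover problem in a bipartite graph, as in [4].

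Condition (7) asks for a partition into $n-k_0+1\le h$ parts whose crossing edges all have cost at least $p$. Let the capacity of an edge be the additional weight needed to achieve $d_e\ge p$, namely $0$, $w_e$ or $\infty$. This is a minimum $k$-cut problem with $k\le h$, solvable in $m^{O(h)}$ time [9]. □

We now show that every $K$ with large $\delta$ is hard. Let $\Gamma$ be a simple $\Delta$-regular graph with $N\ge2q$ nodes and $P\ge\binom q2$ edges, where $q\ge2$. For the clique problem these two inequalities cost nothing: we may double the graph, and a graph with fewer edges has no $q$-clique.

Add a node $o$ and join it to each node of $\Gamma$ by a tree edge, its *spoke*, and a parallel non-tree edge, its *twin*. This base graph has $r_0=N$. Spokes have cost $\ell+1$ and bounds $[1,\ell+1]$. The twins and the edges of $\Gamma$ are *test edges*. They have cost $t$ and bounds $[t,\ell+1]$, for a level $t\le\ell$ chosen below. Edges of $\Gamma$ have weight $1$, and twins have weight $W=P+1$.

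From now on $h$ denotes $q$ or $N-q$. Put
$$\theta_q=(N-q)W+P-\tbinom q2,\qquad\theta_{N-q}=qW+q\Delta-\tbinom q2.$$
The two definitions agree if $N=2q$.

**Lemma 4.2** *If $\rho_t\le h$ and the modified test edges weigh at most $\theta_h$, then $\Gamma$ has a $q$-clique.*

*Conversely, suppose that $\Gamma$ has a $q$-clique. Let $0\le s_1\le\dots\le s_\ell\le N$ be integers with $s_t=h$. Then some cost vector realizes these values, has $\rho_j=s_j$ for all $j\le\ell$, and modifies exactly $s_\ell$ spokes and test edges of weight $\theta_h$.*

*Proof* Let $X$ be the set of nodes of $\Gamma$ connected to $o$ by edges that are cheap at level $t$. Then $|X|\le h$, and the twins of all other nodes are modified. Since $\theta_h<(N-h+1)W$, we get $|X|=h$. All other components are then single nodes, so every edge of $\Gamma$ not inside $X$ is modified.

If $h=q$, there are at least $P-\binom q2$ such edges, with equality only if $X$ is a clique. If $h=N-q$, there are at least $q\Delta-\binom q2$, with equality only if the complement of $X$ is a clique. This proves the first part.

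For the converse, let $X$ be the clique if $h=q$, and its complement otherwise. Raise to $\ell+1$ the twins outside $X$ and the edges of $\Gamma$ not inside $X$. Order the spokes with those of $X$ first, and make exactly the first $s_j$ of them cheap at level $j$. Every cheap test edge is then spanned by cheap spokes. □

**Theorem 4.3** *Given $\Gamma$ and $q$ as above, and any $K\subseteq(0,r]$ with $r>2N^2$ and $\delta(K)>q$, we can construct in polynomial time a sum-type instance with rank set $K$ and a budget, such that the budget can be met if and only if $\Gamma$ has a $q$-clique. All data are polynomially bounded integers.*

*Proof* We use Lemma 2.2 in one of two ways.

*Ceiling construction.* Spokes have weight $0$, the test level is $t=1$, and the budget is $\theta_h$. We arrange that (2) implies $\rho_1\le h$. By Lemma 4.2, a solution within budget then yields a clique.

*Floor construction.* Spokes have weight $\theta_h+1$, the test level is $t=\ell-1$, and the budget is $h(\theta_h+1)+\theta_h$. We arrange that (2) implies $s_\ell\ge h$, that $\sigma_t=\tau_t$, and that $\sigma_t+h+1\in K$. A solution within budget then modifies exactly $h$ spokes. So $s_t\le h$, and (2) gives $\rho_t\le h$. Again Lemma 4.2 yields a clique.

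For the converse direction, it suffices by Lemma 4.2 to exhibit nondecreasing values $s_j=\rho_j\in[0,N]$ satisfying (2). They must have $s_t=h$, and also $s_\ell=h$ in the floor construction.

Since $\delta(K)>q$, the interval $(q,r-q]$ contains both an element of $K$ and a rank $z\notin K$. If some gap $(\alpha,\beta]$ has length at least $N$, it cannot contain this interval, so $\beta<r-q$ or $\alpha>q$. Otherwise every $N$ consecutive ranks meet $K$. Since $r>2N^2$, there are then at least $N$ elements of $K$ on one side of $z$. So the following four cases are exhaustive. In each of them the sequences $\sigma,\tau$ satisfy the hypotheses of Lemma 2.2.

*Case 1: a gap has length at least $N$ and $\beta<r-q$.* Use the ceiling construction with $h=N-q$, $\ell=1$ and $(\sigma_1,\tau_1)=(\beta-N,\beta-h)$.

We have $\sigma_1+s_1\le\beta$ and $\beta+1\in K$, so (2) forces $\rho_1\le h$. Conversely, $s_1=\rho_1=h$ gives the interval $(\beta-q,\beta]$, which lies in the gap.

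*Case 2: a gap has length at least $N$ and $\alpha>q$.* Use the floor construction with $h=q$, $\ell=2$ and
$$\sigma_1=\tau_1=\alpha-q-1,\qquad(\sigma_2,\tau_2)=(\alpha-q,\alpha).$$
Here $\sigma_1+h+1=\alpha\in K$. Since $\tau_2+\rho_2\ge\alpha$, condition (2) forces $s_2\ge q$. Conversely, $s_1=s_2=q$ gives the empty interval and $(\alpha,\alpha+q]$.

*Case 3: $z\notin K$, $z>q$, and at least $N$ elements of $K$ lie above $z$.* Use the ceiling construction with $h=q$. Let $y$ be the $(N-q)$-th element of $K$ above $z$. Let $z=z_1<\dots<z_\ell$ be the ranks of $[z,y]$ outside $K$. Put $x=z-q-1$, so that $y=x+\ell+N$, and take
$$(\sigma_j,\tau_j)=(x+j-1,\ x+j).$$
In particular $\tau_\ell=y-N\le r-N$.

All intervals in (2) are nonempty. So (2) makes their right ends $x+j+\rho_j$ a strictly increasing sequence of $\ell$ ranks outside $K$, all at most $y$. The first is therefore at most $z$, which gives $\rho_1\le q$. Conversely, $s_j=z_j-x-j$ gives $s_1=q$ and the intervals $\{z_j\}$.

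*Case 4: $z\notin K$, $z\le r-q$, and at least $N$ elements of $K$ lie below $z$.* Use the floor construction with $h=N-q$. Decrease $z$ until $z-1\in K$. Choose $x\ge0$ so that $(x,z]$ contains exactly $h+1$ elements of $K$. Let $z_1<\dots<z_{\ell-1}=z$ be its other ranks, so that $z=x+\ell+h$. Take
$$(\sigma_j,\tau_j)=(x+j-1,\ x+j)\quad(j\ne\ell-1),\qquad\sigma_{\ell-1}=\tau_{\ell-1}=x+\ell-2.$$
Then $\tau_\ell=z-h\le r-N$ and $\sigma_{\ell-1}+h+1=z-1\in K$.

For $j\ne\ell-1$ the interval in (2) is nonempty, with least element $x+j+s_j$. Under (2), these elements form a strictly increasing sequence of $\ell-1$ ranks outside $K$, all above $x$. The last is therefore at least $z$, which gives $s_\ell\ge h$.

Conversely, take $s_j=z_j-x-j$ for $j\le\ell-2$, and $s_{\ell-1}=s_\ell=h$. The former value counts the elements of $K$ in $(x,z_j]$. It is at most $h$, because $z-1\in K$ lies above $z_j$. The intervals are $\{z_1\},\dots,\{z_{\ell-2}\}$, the empty set, and $\{z\}$. □

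**Corollary 4.4** *The following statements hold for the sum-type problem and for both mixed type problems.*

1. *Assume ETH, and let $\delta(K_r)$ be nondecreasing in $r$. The problem for $(K_r)$ is polynomial if and only if $\delta(K_r)$ is bounded.*
2. *If $\delta(K_r)\ge r^\varepsilon$ for some $\varepsilon>0$ and all large $r$, the problem is strongly NP-hard.*
3. *For the sum of the $k$ largest costs, and for the $k$-th largest cost, with $k\le r/2$, the problem is solvable in $m^{O(k)}$ time. Under ETH it is not solvable in $f(k)m^{o(k)}$ time.*

*Proof* The upper bounds follow from Theorem 4.1. If $\delta(K_r)\to\infty$, then for each $q$ Theorem 4.3 applies with $r=2N^2+1$ to all large $\Gamma$. A polynomial algorithm would thus find $q$-cliques in time polynomial in $N$, with an exponent independent of $q$, contrary to ETH. For part 2, take $r$ to be a sufficiently large polynomial in $N$. For part 3, note that $\delta(K)=k$, and take $q=k-1$. □

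## 5 Concluding remarks

Under the sum-type Hamming distance, the min–max and minimum spanning tree objectives represent the only two tractable families, in the sense of Corollary 4.4. A tractable objective ignores all middle ranks or counts all of them, and may behave arbitrarily on boundedly many ranks at each end. The bottleneck-type problem tolerates any number of bounded gaps, while a single gap of linear length at linear distance from both ends makes it NP-hard.

Our classification of the bottleneck-type problem is sharp only at the quasi-polynomial scale, and we have not determined exactly which sequences $(K_r)$ admit polynomial algorithms. Theorem 3.6 shows that bounded $\omega$ does not suffice. Our reductions also use parallel edges and, in Sect. 4, unequal weights. It would be interesting to know whether the same classification holds for simple graphs with unit weights.
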